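\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Def}{def}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Refinement of CUR Approximation on Demand\\ and Superfast Regularized Convex Fitting\\ for Every Matrix of Low Numerical Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single unread entry can spoil a Low Rank Approximation (LRA). Hence the known guarantees for superfast (sublinear cost) LRA assume incoherence, special structure, or a spectral gap and a good initial guess. We show that no such assumption is needed for a large class of computations that use an LRA, provided that the computation itself directs the refinement of the LRA.

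First we give randomized cross-approximation iterations that work on every $m\times n$ matrix $M$. In each round a user supplies probability distributions on the rows and columns. The spectral error of our CUR approximation is small outside one block. The expected total probability of the rows and columns of these blocks is bounded by the numerical rank of $M$, measured by a log-determinant, times a logarithm.

Then we minimize $P(x)=\sum_if_i((Mx)_i)+\sum_jg_j(x_j)$ for any nonnegative convex $L$-smooth losses $f_i$ and any nonnegative $\lambda$-strongly convex regularizers $g_j$ with $g_j(0)=0$. This covers regularized logistic and Huber regression, the elastic net, and sign or box constraints. Given a bound $\Gamma\ge\max\{1,\ln\det(I+\frac L\lambda M^TM)\}$, we read $O(\Gamma\epsilon^{-3}\log(m+n))$ rows and columns. With probability $0.9$ we obtain the optimal value within $\epsilon P(0)$ and a vector whose squared distance from the minimizer is at most $\epsilon P(0)/\lambda$. For ridge, elastic net, and sign-constrained regularizers, $P(0)$ can be replaced by $\min P$ at the price of further logarithmic factors. The earlier bounds for general matrices grow with $\frac L\lambda\|M\|_F^2$, which can be exponentially larger than $\Gamma$. For square matrices and a fixed small $\epsilon$ our count of entries is optimal up to the logarithm.
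\end{abstract}

\noindent{\bf Abbreviations, Definitions, and Pointers}
\smallskip

ACA, Adaptive Cross-Approximation; ALS, Alternating Least Squares (Sec.~\ref{s11})

Line, a row or a column of $M\in\R^{m\times n}$; $N:=m+n$

$\|\cdot\|$ and $\|\cdot\|_F$, the spectral (Euclidean) and Frobenius norms; $\preceq$, the semidefinite order

$\Gamma_\eta(M)$, numerical rank at tolerance $\eta$ (Eqn.~(\ref{eqgamma}))

$\Def_\eta$, the defect of an approximation (Def.~\ref{defdef})

$P$, $P_\star$, $x_\star$, $B_\star$, the objective, its minimum, its minimizer, and its scale (Sec.~\ref{s22})

$a_-:=\max\{-a,0\}$

\section{Introduction}

\subsection{Superfast LRA and its hard inputs}\label{s11}

Following Luan and Pan \cite{LP}, call an algorithm {\em superfast} if its cost is far below the number $mn$ of input entries. ACA iterations \cite{GTZ97,B00} build a CUR approximation from a few rows and columns and are the standard practical example. They cannot always work, because a matrix with one nonzero entry looks like the zero matrix until that entry has been read \cite[Example 2.1]{LP}.

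Luan and Pan refine a crude LRA by the ALS method, and they let the current iterate determine which rows and columns are sampled next. Their analysis requires a gap $\sigma_{r+1}(M)\le\sigma_r(M)/2$ and an initial subspace close to the dominant one. They ask whether such restrictions can be relaxed and why cross-approximation works so well in practice.

We keep their principle of sampling from the current iterate, drop both restrictions, and change the goal. An LRA is usually a means of solving some other problem. We ask that it be accurate where that problem needs it, and we prove that this is achievable for every matrix of low numerical rank, including the hard inputs.

\subsection{Numerical rank (briefly)}

For a tolerance $\eta>0$ write
\begin{equation}\label{eqgamma}
\Gamma_\eta(M):=\ln\det(I+M^TM/\eta^2)=\sum_j\ln(1+\sigma_j^2(M)/\eta^2).
\end{equation}
If $M_r$ is an optimal rank-$r$ approximation of $M$, then
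$$\Gamma_\eta(M)\le r\ln(1+\|M\|^2/\eta^2)+\|M-M_r\|_F^2/\eta^2 .$$
Thus $\Gamma_\eta(M)$ is $O(r)$ up to a logarithmic factor for $\eta=\|M-M_r\|_F/\sqrt r$. It depends on the singular values only.

\subsection{Refinement of CUR LRA on demand}

In round $t=1,\dots,\ell$ a user sees our current approximation $\widehat M_t$ and supplies distributions on the rows and on the columns. These may depend on everything that has happened before. Thm.~\ref{thcur} shows that
$$M-\widehat M_t=(\text{a matrix of norm at most }13\eta)+(\text{a matrix supported on a block }\mathcal I_t\times\mathcal J_t).$$
The user's probabilities of $\mathcal I_t$ and $\mathcal J_t$, summed over {\em all} rounds, have expectation $O((1+\Gamma_\eta(M))\log(N+\ell))$. We read one line per round, plus an expected number of lines of that same order. So large errors may remain, but the user can seldom put much probability on them.

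\subsection{Superfast convex fitting}

Our main result concerns the problem
\begin{equation}\label{eqP}
\min_{x\in\R^n}P(x),\qquad P(x):=\sum_{i=1}^mf_i((Mx)_i)+\sum_{j=1}^ng_j(x_j).
\end{equation}
The losses $f_i$ are nonnegative, convex, and $L$-smooth. The regularizers $g_j$ are nonnegative and $\lambda$-strongly convex, vanish at $0$, and may be nonsmooth or take the value $+\infty$. These functions are known, while $M$ is accessible only through its entries.

Let a bound $\Gamma\ge\max\{1,\Gamma_{\sqrt{\lambda/L}}(M)\}$ be given; it plays the role of the target rank. Our Main Theorem (Thm.~\ref{thmain}) reads
$$O(\Gamma\epsilon^{-3}\log N)$$
lines and returns weights on some of the rows it has read. With probability $0.9$, the minimizer $\hat x$ and the minimum $\hat P$ of the small weighted problem satisfy
$$\lambda\|\hat x-x_\star\|^2\le\epsilon P(0),\qquad|\hat P-P_\star|\le\epsilon P(0).$$
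Computing the weights takes $N(\Gamma\epsilon^{-1}\log N)^{O(1)}$ flops. Cor.~\ref{correl} replaces $P(0)$ by $P_\star$ for ridge, elastic net, and sign-constrained regularizers.

For a matrix of rank $r$, the ratio $L/\lambda$ and the norm $\|M\|$ enter this cost only logarithmically. Nothing is assumed about the singular vectors, the sizes of the entries, or a lower bound on the curvature of the losses.

Sec.~\ref{slow} marks the limits. For square matrices $\Omega(n\Gamma/\epsilon)$ entries are necessary in the natural parameter range. Also, we do not bound $P(\hat x)$, and no superfast algorithm can make it near-optimal on all inputs.

\subsection{Related works}

Superfast CUR LRA has been justified for incoherent factors \cite{CD13} and for mixtures of incoherent and sparse factors \cite{CY}; see also the survey \cite{EKN26}. For positive semidefinite matrices, \cite{MW17,BCW20} give superfast LRA and ridge regression. The latter paper reads $\tilde O(ns/\epsilon^2)$ entries, where $s$ is the statistical dimension, and it does bound the objective at the output.

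Solvers for general matrices that exploit a low effective dimension either read the whole matrix \cite{ACW17,DS25} or need a sampling data structure built from it \cite{CCHLW22}.

The closest results that use only the entries of a general matrix are the stochastic primal-dual methods that sample one row and one column per step from the current iterate; see Clarkson, Hazan, and Woodruff \cite{CHW12} and Carmon, Jin, Sidford, and Tian \cite[Tables 1 and 2]{CJST20}. In the Euclidean setting their number of steps is proportional to the squared Frobenius norm, which is $\sum_j\frac L\lambda\sigma_j^2(M)$ in our normalization. We replace each term $s$ of this sum by $\ln(1+s)$. Our dependence on $\epsilon$ and our arithmetic cost per step are worse than theirs.

Several ingredients have known origins. Scores computed from earlier samples, counted by a determinant, come from online row sampling \cite{CMP16}. Spectral potentials are standard in sparsification \cite{BSS12,LS15}. Sampling the constraints violated by a tentative solution goes back to \cite{C95}. Sec.~\ref{sfit} combines the centroid method (cf.~\cite{BV04}) with continuous exponential weights \cite{HAK07} and the Gaussian comparison of \cite{KN04}. The one-sided bias of a sampled optimal value is classical in stochastic programming \cite{MMW99}. The main new steps are Lemma~\ref{lecover}, which controls rows and columns that are sampled adaptively from one another, and the coupling of the two algorithms in Sec.~\ref{sfit}.

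\subsection{Organization of the paper}

Sec.~\ref{sback} lists our tools and assumptions. Sec.~\ref{scur} treats refinement of CUR LRA, and Sec.~\ref{sfit} proves the Main Theorem. Sec.~\ref{slow} gives lower bounds, and Sec.~\ref{sconc} concludes. The Appendix proves a one-dimensional lemma and estimates the arithmetic cost.

\section{Background}\label{sback}

\subsection{Matrix and probabilistic preliminaries}

We work in exact real arithmetic and use four known facts.

\begin{enumerate}
\item[(F1)] For $X,Y\succeq0$ and an integer $k\ge1$ we have $\tr(X^{1/2}YX^{1/2})^k\le\tr(X^kY^k)$ \cite{LT76}. The map $Y\mapsto\tr Y^k$ is convex and monotone on semidefinite matrices.
\item[(F2)] A nonnegative supermartingale with initial value $a$ ever reaches the level $b$ with probability at most $a/b$ (Ville's inequality).
\item[(F3)] Let $X$ be a finite sum of martingale differences and let $X'$ be the sum over a fixed subset of the indices. Then $\Pr\{|X'|\ge a\}\le c\,\E|X|/a$ for an absolute constant $c$ \cite{B66}.
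\item[(F4)] Affine images of log-concave distributions are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr\{\xi\ge0\}\ge1/e$ \cite[Sec.~5]{LV07}. Hence $\Pr\{\xi\ge1/6\}\ge1/5$.
\end{enumerate}

For a diagonal $D\succeq0$, the Cauchy--Schwarz inequality in each coordinate gives
\begin{equation}\label{eqcs}
(a-D^{1/2}b)^T(I+D)^{-1}(a-D^{1/2}b)\le\|a\|^2+\|b\|^2 .
\end{equation}

\subsection{Convex fitting problems}\label{s22}

\begin{assumption}\label{ass}
Every $f_i:\R\to[0,\infty)$ is convex and has an $L$-Lipschitz derivative. Every $g_j:\R\to[0,\infty]$ is closed and $\lambda$-strongly convex, and $g_j(0)=0$. We can evaluate $f_i$, the convex conjugate $g_j^*$, and their derivatives at unit cost.
\end{assumption}

Write $f(u):=\sum_if_i(u_i)$ and $g(x):=\sum_jg_j(x_j)$. Then $g(x)\ge\lambda\|x\|^2/2$, and each $g_j^*$ is nonnegative and $(1/\lambda)$-smooth. Any nonnegative $L$-smooth function $\psi$ satisfies
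\begin{equation}\label{eqself}
\psi'(u)^2\le2L\psi(u).
\end{equation}

Let $x_\star$ minimize (\ref{eqP}), and write $P_\star:=P(x_\star)$ and $y_\star:=\nabla f(Mx_\star)$. Then $-M^Ty_\star\in\partial g(x_\star)$, and the Fenchel equalities give
\begin{equation}\label{eqB}
B_\star:=-f^*(y_\star)=P_\star+g^*(-M^Ty_\star).
\end{equation}
Since $g^*\ge0$ and $-f^*\le f(0)$, we have $P_\star\le B_\star\le P(0)$.

\section{Iterative refinement of CUR LRA on demand}\label{scur}

\subsection{Overview}

\begin{definition}\label{defdef}
Let $p$ and $\tilde p$ be distributions on the rows and the columns of a matrix $F$. The {\bf defect} $\Def_\eta(F;p,\tilde p)$ is the minimum of $p(\mathcal I)+\tilde p(\mathcal J)$ over the index sets such that
$$\|F_{\mathcal I^c,:}\|\le9\eta\quad\text{and}\quad\|F_{:,\mathcal J^c}\|\le9\eta .$$
\end{definition}

For such sets, zeroing the block $\mathcal I\times\mathcal J$ of $F$ leaves a matrix of norm at most $9\sqrt2\,\eta<13\eta$.

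We give every line a random {\em weight} and a {\em clock}. The clock accumulates the expected increments of the weight and stops at $1$. It runs slowly for a line that is poorly explained by the lines accepted so far. We will show that the accepted lines represent all lines whose clocks have stopped, although we have not read most of them.

Until the statement of Thm.~\ref{thcur} we let $\eta=1$. In general one applies the algorithm to $M/\eta$ and multiplies its outputs by $\eta$.

\subsection{Weights, scores, and probes}

The diagonal matrices $D_1,\Theta_1\in\R^{m\times m}$ hold the weights and clocks of the rows, and $D_2,\Theta_2\in\R^{n\times n}$ hold those of the columns. Write
\begin{equation}\label{eqA}
A_1:=(I+D_2)^{-1}+M^TD_1M,\qquad A_2:=(I+D_1)^{-1}+MD_2M^T,
\end{equation}
and define the row and column {\em scores}
$$\gamma_i:=M_{i,:}A_1^{-1}M_{i,:}^T,\qquad\tilde\gamma_j:=M_{:,j}^TA_2^{-1}M_{:,j}.$$
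For $\ell$ rounds fix $q:=\lceil2\log_2(2(N+\ell))\rceil$ and $\delta:=1/(3q)$.

\begin{algorithm}\label{algprobe} [A probe of the rows.]
\begin{description}
\item[{\sc Input:}] A distribution $p$ on the rows and the current weights and clocks $\theta_i:=(\Theta_1)_{ii}$.
\item[{\sc Initialization:}] Define $d_i:=\min\{1-\theta_i,\ \delta p_i/\gamma_i\}$, with $d_i:=1-\theta_i$ if $\gamma_i=0$.
\item[{\sc Computations:}] ~
\begin{enumerate}
\item Draw $i$ from $p$ and read row $i$.
\item With probability $d_i\gamma_i/(\delta p_i)$ {\em accept} this row, that is, add $\delta/\gamma_i$ to its weight.
\item Replace $\theta_k$ by $\theta_k+d_k$ for every row $k$.
\end{enumerate}
\end{description}
\end{algorithm}

A probe of the columns is symmetric. Step 3 is implicit. We store the past distributions and weights, and when we read a line, we recompute its past scores and hence its clock. This involves only that line and the accepted ones.

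The weight of a nonzero row $i$ increases by $d_i$ in expectation, and a zero row is never accepted. Define the set
$$\mathcal H(p):=\{i:\ \theta_i+d_i<1\},$$
which is determined before the draw. A row drawn from this set is always accepted. Therefore
\begin{equation}\label{eqacc}
\Pr\{\text{the probe accepts a row}\mid\text{the past}\}\ge p(\mathcal H(p)).
\end{equation}

\subsection{The algorithm}

The weights define a CUR approximation with a regularized nucleus:
\begin{equation}\label{eqcur}
C:=MD_2^{1/2},\quad R:=D_1^{1/2}M,\quad G:=D_1^{1/2}MD_2^{1/2},\quad U:=G^T(I+GG^T)^{-1}.
\end{equation}
These matrices involve only accepted lines. Call the generator $G$ {\em dominant} if
\begin{equation}\label{eqdom}
C^TC\preceq12(I+G^TG)\quad\text{and}\quad RR^T\preceq12(I+GG^T).
\end{equation}
This is a spectral counterpart of the locally maximal volume sought by ACA iterations.

\begin{algorithm}\label{algcur} [Refinement of CUR LRA on demand.]
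\begin{description}
\item[{\sc Input:}] Access to the entries of $M$ and a number $\ell$ of rounds.
\item[{\sc Initialization:}] Set all weights and clocks to $0$.
\item[{\sc Computations:}] {\bf FOR} $t=1,\dots,\ell$ {\bf DO:}
\begin{enumerate}
\item Output $\widehat M_t:=CUR$ in factored form and receive distributions $p_t$ and $\tilde p_t$.
\item Toss a fair coin, and probe either the rows with $p_t$ or the columns with $\tilde p_t$.
\item While $G$ is not dominant, find a vector $a$ that violates (\ref{eqdom}). If it violates the first inequality, probe the rows with probabilities proportional to $(Ca)_i^2$. Otherwise probe the columns with probabilities proportional to $(R^Ta)_j^2$.
\end{enumerate}
\item[{\sc Safeguard:}] Once step 3 has made $N$ probes in total, read all of $M$, stop probing, and output $\widehat M_t:=M$ in the remaining rounds.
\end{description}
\end{algorithm}

\subsection{Basic estimates}

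\begin{lemma}\label{lecount}
Every final weight has expectation at most $1$. The expected number of acceptances is at most $16q\,\Gamma_1(M)$.
\end{lemma}

\begin{proof}
For each line $k$ write $s_k:=\text{weight}+1-\text{clock}$, and fix a set $\mathcal F$ of lines. A probe decreases every $s_k$ by $d_k\le s_k$, where $d_k=0$ on the side that is not probed. It also increases at most one of them, and the expected increase of $s_k$ is at most $d_k$. Hence the conditional expectation of the new product over $\mathcal F$ is at most
$$\prod_{k\in\mathcal F}(s_k-d_k)+\sum_{k\in\mathcal F}d_k\prod_{l\in\mathcal F\setminus\{k\}}(s_l-d_l)\le\prod_{k\in\mathcal F}s_k .$$
The product starts at $1$. So every product of final weights of distinct lines has expectation at most $1$.

By the Cauchy--Binet formula,
$$\Delta:=\det(I+D_2)\det A_1=\sum_{|\mathcal I|=|\mathcal J|}\det(M_{\mathcal I,\mathcal J})^2\prod_{i\in\mathcal I}(D_1)_{ii}\prod_{j\in\mathcal J}(1+(D_2)_{jj}).$$
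Thus the final value satisfies $\E\Delta\le\det(I+2M^TM)\le e^{2\Gamma_1(M)}$. Initially $\Delta=1$. Accepting a row multiplies $\Delta$ by $1+\delta$, and accepting a column does not decrease it. By Jensen's inequality the expected number of row acceptances is at most $2\Gamma_1(M)/\ln(1+\delta)\le8q\,\Gamma_1(M)$. The same holds for the columns.
\end{proof}

The next lemma compares the clocks with the {\em sampled} matrices $A_1$ and $A_2$. A comparison with $I+M^TM$ would not suffice, because unread entries can be arbitrarily large.

\begin{lemma}\label{lecover}
With a probability at least $1-1/(N+\ell)$, the bounds
\begin{equation}\label{eqg}
M^T\Theta_1M\preceq5A_1\quad\text{and}\quad M\Theta_2M^T\preceq5A_2
\end{equation}
hold after every probe.
\end{lemma}

\begin{proof}
We treat the first bound. Write
$$W:=I+D_2+2(I-\Theta_2),\qquad A:=W^{-1}+M^TD_1M,\qquad Y:=\Theta_1^{1/2}MA^{-1}M^T\Theta_1^{1/2}.$$
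Then $A_1/3\preceq A\preceq A_1$, and it suffices to show that $\|Y\|\le5$. We follow the potential
$$\Phi:=\tr\big((I+Y)^q-I\big)=\sum_{k=1}^q\binom qk\tr Y^k,$$
which starts at $0$. Primes denote values after a probe, and expectations are conditional on the past and on the input of the probe.

\medskip\noindent{\bf A probe of the rows.}
Let $x:=\sqrt{\delta/\gamma_i}\,A^{-1/2}M_{i,:}^T$ if row $i$ is accepted, and let $x:=0$ if no row is. Then $\|x\|^2\le3\delta=1/q$ and
$$Z:=\E\,xx^T=A^{-1/2}M^T(\Theta_1'-\Theta_1)MA^{-1/2}.$$
The matrix $Y_+:=A^{-1/2}M^T\Theta_1'MA^{-1/2}$ does not depend on the draw. The nonzero eigenvalues of $Y$ are those of $Y_+-Z$, and the nonzero eigenvalues of $Y'$ are those of $(I+xx^T)^{-1}Y_+$.

For $k\le q$ and $0\le s\le1/q$ we have $(1+s)^{-k}\le1/(1+ks)\le1-ks/2$. Hence $(I+xx^T)^{-k}\preceq I-\frac k2xx^T$, and (F1) gives
$$\E\tr(Y')^k\le\tr Y_+^k-\tfrac k2\tr(ZY_+^k),\qquad\tr Y_+^k\le\tr Y^k+k\tr(ZY_+^{k-1}).$$
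Since $ks^{k-1}(1-s/2)\le2^{k-1}$ for all $s\ge0$ and $\tr Z\le1$, we obtain $\E\tr(Y')^k\le\tr Y^k+2^{k-1}$. Therefore $\E\Phi'\le\Phi+3^q$.

\medskip\noindent{\bf A probe of the columns.}
Now $Y$ changes only through $W$. By the Woodbury formula, for every $a\in\R^m$,
\begin{equation}\label{eqvar}
a^TYa=\min_y\Big\{\|W^{1/2}M^T(\Theta_1^{1/2}a-D_1^{1/2}y)\|^2+\|y\|^2\Big\}.
\end{equation}
The minimizer $y$ is linear in $a$. Write $b:=\Theta_1^{1/2}a-D_1^{1/2}y$ for this $y$, and define vectors $r_j$ by the identity $a^Tr_j=b^TM_{:,j}$. Using the same $y$ after the probe, obtain
\begin{equation}\label{eqtan}
Y'\preceq Y+\sum_j(W'-W)_{jj}\,r_jr_j^T .
\end{equation}
Write $B:=I+Y$. The Cauchy--Schwarz inequality, (\ref{eqcs}), the bound $D_2\preceq W$, and (\ref{eqvar}) give
$$(a^Tr_j)^2\le\tilde\gamma_j\,b^TA_2b\le\tilde\gamma_j\big(\|a\|^2+\|y\|^2+\|W^{1/2}M^Tb\|^2\big)=\tilde\gamma_j\,a^TBa .$$
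Let $x:=\sqrt{\delta/\tilde\gamma_j}\,B^{-1/2}r_j$ if column $j$ is accepted, and let $x:=0$ otherwise. Then $\|x\|^2\le\delta$. With $Z:=\E\,xx^T$ and $\Omega:=xx^T-2Z$, bound (\ref{eqtan}) becomes
$$I+Y'\preceq B^{1/2}(I+\Omega)B^{1/2}.$$
Here $\|\Omega\|\le2\delta\le1/q$, $\E\Omega=-Z$, and $\E\Omega^2=\E\|x\|^2xx^T\preceq\delta Z$. Since $(1+s)^q\le1+qs+q^2s^2$ for $|s|\le1/q$,
$$\E(I+\Omega)^q\preceq I-qZ+q^2\delta Z\preceq I .$$
By (F1), $\E\tr(I+Y')^q\le\E\tr\big(B^q(I+\Omega)^q\big)\le\tr B^q$. Thus $\E\Phi'\le\Phi$.

\medskip
There are at most $n_0:=N+\ell$ probes. So $\Phi+3^q(n_0-\text{the number of probes made})$ is a nonnegative supermartingale. If $\|Y\|>5$, then $\Phi\ge6^q/2$. By (F2) this ever happens with probability at most $2n_02^{-q}\le1/(2n_0)$. Apply the same argument to $M^T$.
\end{proof}

Call a state {\em good} if (\ref{eqg}) holds. For any distribution $p$ we have $\sum_id_i\gamma_i\le\delta$, and hence $M^T\diag(d_i)M\preceq\delta A_1$. Rows outside $\mathcal H(p)$ have $\theta_i+d_i=1$. So in a good state
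\begin{equation}\label{eqkey}
\sum_{i\notin\mathcal H(p)}(Mx)_i^2\le6\,x^TA_1x\qquad\text{for all }x\text{ and }p,
\end{equation}
and likewise for the columns.

\subsection{Output errors and cost}

\begin{theorem}\label{thcur}
Let $M$ be any real $m\times n$ matrix and let $\eta>0$. Let the distributions $p_t$ and $\tilde p_t$ depend arbitrarily on $M$ and on the past. Alg.~\ref{algcur}, run at tolerance $\eta$, has the following properties, where $q=O(\log(N+\ell))$.
\begin{enumerate}
\item[(i)] $\E\sum_{t=1}^\ell\Def_\eta(M-\widehat M_t;p_t,\tilde p_t)\le32q\,\Gamma_\eta(M)+2$.
\item[(ii)] The expected number of lines read is at most $\ell+64q\,\Gamma_\eta(M)+2$.
\item[(iii)] $\E\,\widehat M_t\widehat M_t^T\preceq13MM^T$ and $\E\,\widehat M_t^T\widehat M_t\preceq13M^TM$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=1$.

(i) The defect vanishes once the safeguard has been used. In every earlier round $G$ is dominant at step 1. For $x\in\R^n$ write $a:=URx$. Then $Rx-Ga=(I+GG^T)^{-1}Rx$, and so
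\begin{equation}\label{eqcoef}
\|a\|^2+\|Rx-Ga\|^2=x^TR^T(I+GG^T)^{-1}Rx\le12\|x\|^2 .
\end{equation}
We have $(M-\widehat M_t)x=Mx'$ for $x':=x-D_2^{1/2}a$. By (\ref{eqcs}) and (\ref{eqcoef}),
$$x'^TA_1x'\le\|x\|^2+\|a\|^2+\|Rx-Ga\|^2\le13\|x\|^2 .$$
In a good state, (\ref{eqkey}) now shows that the rows of $M-\widehat M_t$ outside $\mathcal H(p_t)$ form a matrix of norm at most $\sqrt{78}<9$. The same holds for the columns, because $U=(I+G^TG)^{-1}G^T$.

By (\ref{eqacc}), the defect is then at most twice the probability that step 2 accepts a line. Sum over $t$ and apply Lemma~\ref{lecount}. By Lemma~\ref{lecover}, the states that are not good contribute at most $2\ell/(N+\ell)\le2$.

(ii) Let $a$ violate the first inequality of (\ref{eqdom}) in a good state, and write $x:=D_2^{1/2}a$. Then $Mx=Ca$ and
$$x^TA_1x\le\|a\|^2+\|Ga\|^2<\|Ca\|^2/12 .$$
By (\ref{eqkey}) the distribution $p$ used at step 3 has $p(\mathcal H(p))>1/2$. So the probe accepts a line with probability at least $1/2$, and likewise for the columns. Lemmas~\ref{lecount} and~\ref{lecover} bound the expected number of probes at step 3 by $32q\,\Gamma_1(M)+1$. The safeguard at most doubles their cost.

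(iii) By (\ref{eqcoef}), $\|UR\|^2\le12$. Hence either $\widehat M_t\widehat M_t^T\preceq12MD_2M^T$ or $\widehat M_t=M$. The weights never decrease, so $\E D_2\preceq I$ by Lemma~\ref{lecount}. The second bound is symmetric.
\end{proof}

\begin{remark}
Alg.~\ref{algcur} needs no estimate of $\Gamma_\eta(M)$ and no initial approximation.
\end{remark}

\section{Superfast convex fitting: an algorithm and analysis}\label{sfit}

\subsection{Overview}

Replace the losses in (\ref{eqP}) by an unbiased weighted sample. On average this can only lower the optimal value. An unbiased sample of the columns, taken in the dual problem, can only raise it on average. So it is enough to find two unbiased samples whose optimal values nearly agree.

We draw them one row and one column at a time. The sampling probabilities should be proportional to the losses at a tentative solution. These losses are unknown, but Alg.~\ref{algcur} predicts them, and by Thm.~\ref{thcur} it is seldom wrong on the lines that we then draw.

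Let a positive bound $B\ge B_\star$ be given. Replace $f_i(s)$, $g_j(s)$, and $M$ by
$$f_i(s\sqrt{B/L})/B,\qquad g_j(s\sqrt{B/\lambda})/B,\qquad\sqrt{L/\lambda}\,M.$$
Thus we may assume that $L=\lambda=B=1$ and $\Gamma\ge\max\{1,\Gamma_1(M)\}$. Fix $0<\beta\le10^{-3}$ and write
$$\ell:=\lceil\Gamma\beta^{-3}\ln N\rceil,\qquad\sigma^2:=\beta/\Gamma .$$
If $\ell\ge N$, we read all of $M$ and give every row the weight $1$. So assume that $\ell<N$.

For $z=(y,x)\in\R^m\times\R^n$ and $u\in\R^N$ define
$$K:=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\qquad\psi_i:=f_i+\frac\beta N,\qquad\psi_{m+j}:=g_j^*+\frac\beta N,\qquad\Psi(u):=\sum_{k=1}^N\psi_k(u_k),$$
$$h(z):=\max\{f^*(y),\ \|y\|^2/2-2\}+g(x)-\beta .$$
Every $\psi_k$ is positive, convex, and $1$-smooth. Let $\widehat K_t$ be formed from $\widehat M_t$ as $K$ is from $M$, and write $z_\star:=(y_\star,x_\star)$.

\begin{lemma}\label{leh}
For all $z$ and $u$,
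$$h(z)\ge\|z\|^2/2-3,\qquad h(z)\ge u^Tz-\Psi(u),\qquad h(z_\star)=-\Psi(Kz_\star).$$
\end{lemma}

\begin{proof}
The first bound holds because $g(x)\ge\|x\|^2/2$. The second holds because $\Psi^*(z)=f^*(y)+g(x)-\beta$. By (\ref{eqself}) and (\ref{eqB}), $\|y_\star\|^2/2\le f(Mx_\star)\le1$ and $f^*(y_\star)=-B_\star\ge-1$. Hence
$$h(z_\star)=-B_\star+g(x_\star)-\beta=-f(Mx_\star)-g^*(-M^Ty_\star)-\beta=-\Psi(Kz_\star).\qedhere$$
\end{proof}

\subsection{The algorithm}

The algorithm generates affine functions $a_1,a_2,\dots$ on $\R^N$. Let $\mu_t$ be the probability distribution having the density
\begin{equation}\label{eqmu}
\frac1{Z_t}\exp\Big(-\beta\sum_{s<t}\max\{a_s(z),-4\}\Big)
\end{equation}
with respect to the Gaussian distribution $\mathcal N(0,\sigma^2I)$. It is log-concave, and $Z_1=1$. Call $z_t$ a {\em center} of $\mu_t$ if, for every affine function $a$, the value $a(z_t)$ lies within $\beta$ standard deviations of the mean of $a$ under $\mu_t$. Appendix~\ref{appcost} shows how to find a center superfast, without reading further entries.

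\begin{algorithm}\label{algfit} [Convex fitting with refinement on demand.]
\begin{description}
\item[{\sc Input:}] The normalized problem (\ref{eqP}) and the numbers $\Gamma$ and $\beta$.
\item[{\sc Initialization:}] Start Alg.~\ref{algcur} for $\ell$ rounds at tolerance $\eta=\beta$.
\item[{\sc Computations:}] {\bf FOR} $t=1,\dots,\ell$ {\bf DO:}
\begin{enumerate}
\item Compute a point $z_t$ that is a center of $\mu_t$ with conditional probability at least $1-\beta$.
\item Compute $u_t:=\widehat K_tz_t$ and $\Psi_t:=\Psi(u_t)$. Let $p_t$ and $\tilde p_t$ be proportional to the numbers $\psi_k(u_{t,k})$ for $k\le m$ and for $k>m$, respectively.
\item Independently draw and read a row $i$ from $p_t$ and a column $j$ from $\tilde p_t$. Write
$$\omega_t:=e_i/p_{t,i}+e_{m+j}/\tilde p_{t,j},\qquad w_{t,k}:=\omega_{t,k}\,\psi_k'(u_{t,k}).$$
\item Define
$$a_t(z):=\begin{cases}z_t^Tz/\|z_t\|-4&\text{if }\|z_t\|>4,\\ u_t^Tz+w_t^T(Kz-u_t)&\text{if }\|z_t\|\le4\text{ and }\Psi_t\le3,\\ (3/\Psi_t)\,w_t^T(Kz-u_t)&\text{if }\|z_t\|\le4\text{ and }\Psi_t>3.\end{cases}$$
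\item Pass $p_t$ and $\tilde p_t$ to Alg.~\ref{algcur}.
\end{enumerate}
\item[{\sc Output:}] The weights $\bar\omega:=\frac1\ell\sum_t\omega_t$.
\end{description}
\end{algorithm}

The vector $w_t^TK$ involves only the two lines read at step 3. Let $\E_t$ denote expectation conditional on everything before that step. Then $\E_t\,\omega_{t,k}=1$ for all $k$.

\subsection{The sampled duality gap: basic estimates}

Define
\begin{equation}\label{eqgap}
\mathcal G(z):=h(z)+\sum_{k=1}^N\bar\omega_k\,\psi_k((Kz)_k),\qquad V:=\inf_z\mathcal G(z).
\end{equation}
Our goal is to show that $V$ is not much below $0$.

\begin{lemma}\label{leminor}
For every $z$ we have $\ \sum_{t=1}^\ell\max\{a_t(z),-3\}\le\ell\,\mathcal G(z)$.
\end{lemma}

\begin{proof}
Write $S_t(z):=\sum_k\omega_{t,k}\psi_k((Kz)_k)\ge0$. It suffices to show that $\max\{a_t,-3\}\le h+S_t$, and $-3\le h$ by Lemma~\ref{leh}. The choice of the probabilities gives $\sum_k\omega_{t,k}\psi_k(u_{t,k})=\Psi_t$. Hence, by convexity,
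$$w_t^T(Kz-u_t)\le S_t(z)-\Psi_t .$$
Now apply Lemma~\ref{leh} in the three cases of step 4. In the first, $a_t(z)\le\|z\|-4\le h(z)$. In the second, $a_t(z)\le u_t^Tz-\Psi_t+S_t(z)\le h(z)+S_t(z)$. In the third, $a_t(z)\le S_t(z)-3\le h(z)+S_t(z)$.
\end{proof}

Write $\Sigma:=\sigma^2(I+K^TK)^{-1}$ and $v_t:=(\nabla a_t)^T\Sigma\,\nabla a_t$. Let $b_t:=\min\{4,a_t(z_t)_-\}$ if $z_t$ is a center of $\mu_t$, and let $b_t:=4$ otherwise.

\begin{lemma}\label{lebv}
We have $\E\sum_tb_t=O(\beta\ell)$, and $\E v_t=O(\beta)$ for every $t$.
\end{lemma}

\begin{proof}
If $\|z_t\|>4$, then $a_t(z_t)>0$ and $v_t\le\sigma^2\le\beta$. So let $\|z_t\|\le4$. Write $\rho:=\min\{1,3/\Psi_t\}$ and notice that $\rho^2\Psi_t\le3$.

The matrix $\widehat K_t$ is skew-symmetric, so $u_t^Tz_t=0$ and
$$a_t(z_t)=\rho\,w_t^T\varepsilon\qquad\text{for}\quad\varepsilon:=(K-\widehat K_t)z_t .$$
Let $\mathcal I$ and $\mathcal J$ attain the defect of $M-\widehat M_t$ for $p_t$ and $\tilde p_t$. The coordinates of $\varepsilon$ outside these sets form a vector of norm at most $9\beta\|z_t\|\le36\beta$. By (\ref{eqself}), $\rho\|\nabla\Psi(u_t)\|\le\sqrt6$. Separate the event that $i\in\mathcal I$ or $j\in\mathcal J$, and apply the Cauchy--Schwarz inequality to the rest:
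$$\E_t\min\{4,a_t(z_t)_-\}\le4\Def_\beta(M-\widehat M_t;p_t,\tilde p_t)+36\sqrt6\,\beta .$$
Concavity of the logarithm gives $\Gamma_\beta(M)\le\Gamma/\beta^2$. So by Thm.~\ref{thcur}(i) the defects have expected sum $O(\Gamma\beta^{-2}\log N)=O(\beta\ell)$. Failures at step 1 add at most $4\beta\ell$. This proves the first claim.

Next, $v_t\le2u_t^T\Sigma u_t+2\rho^2w_t^TK\Sigma K^Tw_t$. The matrix $K\Sigma K^T$ is block diagonal with blocks of sizes $m$ and $n$, and
$$\tr(K\Sigma K^T)=\tr(\Sigma KK^T)=2\sigma^2\sum_j\frac{\sigma_j^2(M)}{1+\sigma_j^2(M)}\le2\sigma^2\Gamma=2\beta .$$
The vector $w_t$ has at most one nonzero entry in each block, and $\E_tw_{t,k}^2\le2\Psi_t$ by (\ref{eqself}). Hence $\E_t\,\rho^2w_t^TK\Sigma K^Tw_t\le12\beta$. Finally, $u_t^T\Sigma u_t\le16\tr(\Sigma\widehat K_t\widehat K_t^T)$, and this has expectation $O(\beta)$ by Thm.~\ref{thcur}(iii).
\end{proof}

The gradients of the functions $a_t$ can be huge. The following lemma, proved in Appendix~\ref{applemma}, shows that at a center their size does not matter.

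\begin{lemma}\label{lestep}
For an absolute constant $c_1$ and every $t$ we have $\ \ln(Z_{t+1}/Z_t)\le\beta b_t+c_1\beta^2$.
\end{lemma}

\begin{theorem}\label{thgap}
$\E V_-=O(\beta)$.
\end{theorem}

\begin{proof}
Fix an outcome of the algorithm and a point $z$ with $\mathcal G(z)<0$. Then $\|z\|^2\le6$ by Lemma~\ref{leh}. The relative entropy of $\nu:=\mathcal N(z,\Sigma)$ with respect to $\mathcal N(0,\sigma^2I)$ equals
$$\tfrac12\Big(\|z\|^2/\sigma^2+\tr(\Sigma/\sigma^2)-N+\ln\det(I+K^TK)\Big)\le3/\sigma^2+\Gamma\le4\Gamma/\beta .$$
For all real $a$ and $\xi$,
$$\max\{a+\xi,-4\}\le\max\{a,-3\}+\max\{\xi,-1\}\le\max\{a,-3\}+\xi+\xi^2/4 .$$
So the mean of $\max\{a_t,-4\}$ under $\nu$ is at most $\max\{a_t(z),-3\}+v_t/4$. Write $Z_{\ell+1}$ as an integral with respect to $\nu$, and apply Jensen's inequality and Lemma~\ref{leminor}:
$$-\ln Z_{\ell+1}\le\beta\ell\,\mathcal G(z)+\frac\beta4\sum_tv_t+\frac{4\Gamma}\beta .$$
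On the other hand, $-\ln Z_{\ell+1}\ge-\beta\sum_tb_t-c_1\beta^2\ell$ by Lemma~\ref{lestep}. Therefore
$$V_-\le\frac1\ell\sum_t\Big(b_t+\frac{v_t}4\Big)+c_1\beta+\frac{4\Gamma}{\beta^2\ell}.$$
Take expectations, and use Lemma~\ref{lebv} and the definition of $\ell$.
\end{proof}

\subsection{Main Theorem: output error bounds}

\begin{theorem}\label{thmain}
Let $M$ be any real $m\times n$ matrix and let Assumption~\ref{ass} hold. Suppose that we are given $0<\epsilon<1$, a bound
$$\Gamma\ge\max\Big\{1,\ \ln\det\Big(I+\frac L\lambda M^TM\Big)\Big\},$$
and a positive bound $B\ge B_\star$; any $B\ge P(0)$ qualifies. A randomized algorithm reads $O(\Gamma\epsilon^{-3}\log N)$ lines of $M$, performs $N(\Gamma\epsilon^{-1}\log N)^{O(1)}$ flops, and outputs weights $\bar\omega_i\ge0$ that vanish on the unread rows. With a probability at least $0.9$, the minimizer $\hat x$ and the minimum $\hat P$ of
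$$P_{\bar\omega}(x):=\sum_{i=1}^m\bar\omega_if_i((Mx)_i)+g(x)$$
satisfy
\begin{equation}\label{eqmain}
\lambda\|\hat x-x_\star\|^2\le\epsilon B\qquad\text{and}\qquad|\hat P-P_\star|\le\epsilon B .
\end{equation}
\end{theorem}

\begin{proof}
Normalize the problem and apply Alg.~\ref{algfit} for $\beta=c\epsilon$, where $c$ is a small absolute constant. By Lemma~\ref{leh},
$$X:=\mathcal G(z_\star)=\sum_{k=1}^N(\bar\omega_k-1)\,\psi_k((Kz_\star)_k).$$
This is a sum of $2\ell$ martingale differences, one for each row and each column drawn at step 3. In particular $\E X=0$. Since $X\ge V$, Thm.~\ref{thgap} gives
\begin{equation}\label{eqX}
\E(X-V)=O(\beta),\qquad\E|X|=2\E X_-=O(\beta).
\end{equation}

The function $\mathcal G(y,x)$ is the sum of $P_{\bar\omega}(x)$ and a function of $y$ alone. Hence, by strong convexity,
\begin{equation}\label{eqx}
\tfrac12\|\hat x-x_\star\|^2\le P_{\bar\omega}(x_\star)-\hat P\le X-V .
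\end{equation}
Let $X'$ be the sum of the martingale differences that belong to the rows. Then
$$P_{\bar\omega}(x_\star)-P_\star=X'-\frac\beta N\sum_{i=1}^m(\bar\omega_i-1).$$
The last term has expected absolute value at most $2\beta$. By (F3) and (\ref{eqX}), $\Pr\{|X'|\ge\epsilon/3\}=O(\beta/\epsilon)$. Combine this with (\ref{eqX}), (\ref{eqx}), and Markov's inequality. For small $c$, both bounds (\ref{eqmain}) hold with a probability at least $0.95$.

By Thm.~\ref{thcur}(ii) the expected number of lines read is $3\ell+O(\Gamma\beta^{-2}\log N)=O(\ell)$. Abort with zero weights if twenty times this bound is exceeded, which has probability at most $0.05$. Appendix~\ref{appcost} counts the flops.
\end{proof}

\subsection{Relative errors and nonsmooth losses}

\begin{corollary}\label{correl}
Assume in addition that $P(0)>0$ and that every $g_j(s)-\lambda s^2/2$ is positively homogeneous, as it is for ridge, elastic net, and sign-constrained regularizers. Write $H:=2+\log_2(P(0)/P_\star)$; then $H=O(\log(2+L\|M\|^2/\lambda))$. Without a bound $B$, with a probability at least $0.8$ we obtain
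$$\lambda\|\hat x-x_\star\|^2\le\epsilon P_\star\qquad\text{and}\qquad|\hat P-P_\star|\le\epsilon P_\star$$
after reading $O\big(\Gamma(\epsilon^{-3}+H\log H)\log N\big)$ lines.
\end{corollary}

\begin{proof}
Smoothness and (\ref{eqself}) give $f_i(0)\le2f_i(s)+Ls^2$. Hence $P(0)\le2\max\{1,L\|M\|^2/\lambda\}P_\star$, which bounds $H$. Homogeneity gives $g^*(-M^Ty_\star)=\lambda\|x_\star\|^2/2\le P_\star$, and so $B_\star\le2P_\star$.

Start with $B=P(0)$. At stage $k$ take the median of $O(\log(k+1))$ values $\hat P$ computed for accuracy $1/20$. It is within $B/20$ of $P_\star$ except with probability $1/(20k^2)$. If the median is at most $B/5$, then $B_\star\le B/2$, and we halve $B$ and continue. Otherwise $B\le7P_\star$, and we finish with one run for accuracy $\epsilon/7$. Since $B\ge P_\star$ throughout, there are at most $H$ stages.
\end{proof}

\begin{remark}
Let the losses be nonnegative, convex, and $\Lambda$-Lipschitz but not smooth, as the hinge loss is. Replace them by their Moreau envelopes with parameter $\epsilon P(0)/(m\Lambda^2)$. This lowers $P$ by at most $\epsilon P(0)/2$ everywhere. So Thm.~\ref{thmain} applies with $L=m\Lambda^2/(\epsilon P(0))$ and gives errors $O(\epsilon P(0))$ for the original problem.
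\end{remark}

\section{Hard inputs for superfast fitting}\label{slow}

Both constructions use $P(x)=\frac12\|Mx-b\|^2+\frac12\|x\|^2$ and $m=n$.

\begin{theorem}\label{thlow}
Let $0<\epsilon\le1/500$ and let $1\le r\le\epsilon n$ be an integer. Suppose that, for every $b$ and every $M$ with $\Gamma_1(M)\le r$, an algorithm achieves $\|\hat x-x_\star\|^2\le\epsilon P(0)$ with a probability at least $2/3$. Then on some such input it reads $\Omega(nr/\epsilon)$ entries in expectation.
\end{theorem}

\begin{proof}
Write $w:=\lfloor1/(500\epsilon)\rfloor$ and take $r$ disjoint groups of $w$ rows. Let $b$ equal $1$ on these rows and $0$ elsewhere. Independently in each group put a single $1$ at a uniformly random position, and fill the rest of $M$ with zeros.

If column $j$ holds $k_j$ ones, then $x_{\star,j}=k_j/(1+k_j)$. Also $\Gamma_1(M)=\sum_j\ln(1+k_j)\le r$ and $\epsilon P(0)\le r/1000$. On success, the set $\mathcal J:=\{j:\hat x_j\ge1/4\}$ therefore differs from the support of $x_\star$ in at most $0.016r$ elements.

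Let $S$ count the ones lying in the columns $\mathcal J$, with $S:=0$ if $|\mathcal J|>2r$. On average the size of the support falls short of $r$ by at most $r^2/n\le0.002r$. Hence $\E S\ge0.65r$.

Let $Q$ be the number of entries read. At most $100Q/(nw)$ groups receive more than $nw/100$ reads. The $1$ of a group is found within its first $nw/100$ reads with probability at most $0.01$. In every other group, given all that the algorithm has seen, the $1$ is uniform over at least $0.99nw$ unread positions. It then contributes to $S$ with probability at most $2r/(0.99n)<0.005$. So $\E S\le100\,\E Q/(nw)+0.015r$, and $\E Q\ge0.006\,nrw$.
\end{proof}

\begin{example}\label{exobj} {\bf The objective at the output cannot be controlled.}
Let $b=e_1$ and $M=e_1\mathbf 1^T/\sqrt n+10\sqrt n\,e_ie_j^T$ for uniformly random $i\ge2$ and $j$. Then $\Gamma_1(M)=O(\log n)$ and $P_\star\to1/4$ as $n\to\infty$.

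Without the large entry the objective would have the minimum $1/4$ at $x_0:=\mathbf 1/(2\sqrt n)$. Hence $P(\hat x)\le0.26$ implies $\|\hat x-x_0\|^2\le0.02$, and then at most $n/8$ coordinates of $\hat x$ are below $0.1/\sqrt n$. It also implies that $\hat x_j$ is one of them. So an algorithm that reads $o(n^2)$ entries achieves $P(\hat x)\le0.26$ with probability at most $1/8+o(1)$. Thm.~\ref{thmain} still approximates both $x_\star$ and $P_\star$ on this input.
\end{example}

\section{Conclusions}\label{sconc}

For every matrix of low numerical rank, a CUR approximation can be refined superfast so that its large errors stay away from an adaptive user. Under Assumption~\ref{ass}, and given a bound on the numerical rank, this suffices to approximate the minimizer and the optimal value of (\ref{eqP}). The hard inputs for superfast LRA need not be excluded.

Our iterations differ from the ALS iterations of \cite{LP}, whose empirical behavior we do not analyze. We report no numerical tests. Alg.~\ref{algcur} needs only small matrix computations, but Alg.~\ref{algfit} relies on log-concave sampling and is not practical as it stands.

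Three questions remain. What is the right power of $1/\epsilon$, between $1$ and $3$? Can $\Gamma_\eta(M)$ be replaced by $\sum_j\min\{1,\sigma_j^2(M)/\eta^2\}$? Is there a cheaper substitute for the centers?

\appendix

\section{Proof of Lemma \ref{lestep}}\label{applemma}

Let $Y:=a_t(z)$ for $z$ drawn from $\mu_t$, so that $Z_{t+1}/Z_t=\E\exp(-\beta\max\{Y,-4\})$. The claim is immediate if $b_t=4$ or if $Y$ is constant.

Otherwise $z_t$ is a center. Let $s>0$ be the standard deviation of $Y$, and write $\xi:=(Y-\E Y)/s$ and $Y_0:=s(\xi-\beta)$. Since $\E Y\ge-b_t-\beta s$, we have
$$\max\{Y,-4\}\ge\max\{Y_0,-4\}-b_t .$$
It remains to show that $J:=\E\exp(-\beta\max\{Y_0,-4\})\le1+c_1\beta^2$.

(a) Let $s\le300$. Use $e^{-v}\le1-v+v^2$ for $v\ge-1$ to obtain
$$J\le1-\beta\,\E Y_0+\beta^2\,\E Y_0^2\le1+\beta^2(s+2s^2).$$

(b) Let $s>300$. By (F4), $Y_0\ge49$ with probability at least $1/5$. Since $\beta\le10^{-3}$,
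$$J\le\tfrac15e^{-49\beta}+\tfrac45e^{4\beta}\le\tfrac15(1-45\beta)+\tfrac45(1+5\beta)\le1 .\eqno\square$$

\section{Arithmetic cost}\label{appcost}

The run in Thm.~\ref{thmain} makes $O(\ell)$ probes. The matrices $A_1$ and $A_2$ are diagonal plus rank $O(\ell)$. So the scores and clocks of a line that has been read, the test (\ref{eqdom}), and the products with $\widehat K_t$ all take $N\ell^{O(1)}$ flops.

It remains to find the centers. Let $\mathcal S$ be the span of the gradients of $a_1,\dots,a_{t-1}$, and let $k<\ell$ be its dimension. The distribution $\mu_t$ is the product of a centered Gaussian on $\mathcal S^\perp$ and a distribution on $\mathcal S$. The latter has density proportional to $\exp(-\|z\|^2/(2\sigma^2)-F(z))$ for an explicit convex piecewise linear function $F$. If $F$ is $\Lambda$-Lipschitz, the rounding and sampling algorithms of \cite{LV06,LV07} sample this density within total variation distance $\alpha$, in time polynomial in $\ell$, $\log(2+\sigma\Lambda)$, and $1/\alpha$.

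We check that $\log(2+\Lambda)=O(\ell)$.
\begin{itemize}
\item We have $\ln(1+\|M\|^2)\le\Gamma\le\ell$.
\item By (\ref{eqself}) and $\psi_k\ge\beta/N$, the entries of $\min\{1,3/\Psi_t\}\,w_t$ are at most $3\sqrt{2N/\beta}$ in absolute value.
\item In the units of Sec.~\ref{scur}, accepting column $j$ increases $\|C\|^2$ by at most $\delta\|M_{:,j}\|^2/\tilde\gamma_j\le\delta(1+\|C\|^2)$, and $\|CUR\|\le\sqrt{12}\,\|C\|$. So $\log(2+\|\widehat M_t\|)=O(\ell)$.
\end{itemize}

Average $\lceil2k/\beta^3\rceil$ independent exact samples on $\mathcal S$. The squared distance of the average from the mean, in the norm defined by the inverse covariance, has expectation at most $\beta^3/2$. So the average is a center with probability at least $1-\beta/2$. Approximate samples with total error $\beta/2$ in variation distance reduce this probability to $1-\beta$ at worst. For $k=0$ take $z_t=0$. The overall cost is $N\ell^{O(1)}$ flops.

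\begin{thebibliography}{CCHLW22}

\bibitem[ACW17]{ACW17} H. Avron, K. L. Clarkson, D. P. Woodruff, Sharper bounds for regularized data fitting, {\em APPROX/RANDOM}, 2017.

\bibitem[B66]{B66} D. L. Burkholder, Martingale transforms, {\em Ann. Math. Statist.} 37, 1966.

\bibitem[B00]{B00} M. Bebendorf, Approximation of boundary element matrices, {\em Numer. Math.} 86, 2000.

\bibitem[BCW20]{BCW20} A. Bakshi, N. Chepurko, D. P. Woodruff, Robust and sample optimal algorithms for PSD low-rank approximation, {\em FOCS}, 2020; arXiv:1912.04177.

\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, {\em SIAM J. Comput.} 41, 2012.

\bibitem[BV04]{BV04} D. Bertsimas, S. Vempala, Solving convex programs by random walks, {\em J. ACM} 51, 2004.

\bibitem[C95]{C95} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, {\em J. ACM} 42, 1995.

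\bibitem[CCHLW22]{CCHLW22} N. Chepurko, K. L. Clarkson, L. Horesh, H. Lin, D. P. Woodruff, Quantum-inspired algorithms from randomized numerical linear algebra, {\em ICML}, 2022; arXiv:2011.04125.

\bibitem[CD13]{CD13} J. Chiu, L. Demanet, Sublinear randomized algorithms for skeleton decompositions, {\em SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem[CHW12]{CHW12} K. L. Clarkson, E. Hazan, D. P. Woodruff, Sublinear optimization for machine learning, {\em J. ACM} 59, 2012.

\bibitem[CJST20]{CJST20} Y. Carmon, Y. Jin, A. Sidford, K. Tian, Coordinate methods for matrix games, {\em FOCS}, 2020; arXiv:2009.08447.

\bibitem[CMP16]{CMP16} M. B. Cohen, C. Musco, J. Pachocki, Online row sampling, {\em APPROX/RANDOM}, 2016.

\bibitem[CY]{CY} A. Cortinovis, L. Ying, A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations, arXiv:2402.13975.

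\bibitem[DS25]{DS25} M. Derezi\'nski, A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, arXiv:2507.11724.

\bibitem[EKN26]{EKN26} E. N. W. Epperly, D. Kressner, Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157.

\bibitem[GTZ97]{GTZ97} S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, A theory of pseudoskeleton approximations, {\em Linear Algebra Appl.} 261, 1997.

\bibitem[HAK07]{HAK07} E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, {\em Machine Learning} 69, 2007.

\bibitem[KN04]{KN04} S. M. Kakade, A. Y. Ng, Online bounds for Bayesian algorithms, {\em NIPS}, 2004.

\bibitem[LP]{LP} Q. Luan, V. Y. Pan, Superfast iterative refinement of low rank approximation of a matrix based on the ALS method and random sampling, arXiv:1906.04929.

\bibitem[LS15]{LS15} Y. T. Lee, H. Sun, Constructing linear-sized spectral sparsification in almost-linear time, {\em FOCS}, 2015.

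\bibitem[LT76]{LT76} E. H. Lieb, W. E. Thirring, Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities, in {\em Studies in Mathematical Physics}, Princeton University Press, 1976.

\bibitem[LV06]{LV06} L. Lov\'asz, S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, {\em FOCS}, 2006.

\bibitem[LV07]{LV07} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, {\em Random Structures Algorithms} 30, 2007.

\bibitem[MMW99]{MMW99} W.-K. Mak, D. P. Morton, R. K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, {\em Oper. Res. Lett.} 24, 1999.

\bibitem[MW17]{MW17} C. Musco, D. P. Woodruff, Sublinear time low-rank approximation of positive semidefinite matrices, {\em FOCS}, 2017; arXiv:1704.03371.

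\end{thebibliography}
\end{document}
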